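# Learning from the More Experienced: A Short Proof of Schlag's Characterization and Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit Schlag's (2011) model of novices and experienced. Members of two large groups choose between two actions with independent random payoffs in $[0,1]$, and revise their choice after observing one member of the other group. We give a short, self-contained proof of his main result. The rules that never lower the average payoff of novices are the imitating rules whose net switching is a fixed nonnegative multiple of the payoff difference. The only such rule for the experienced is never to switch. Within the novices' class, Reverse Proportional Imitation has maximal regret $1/27$, and the smallest maximal regret is $1/31$. The characterization follows from one polynomial division, and the regret values from the range of one quantity.

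## 1 Introduction

A newcomer who watches a more experienced person has two reasons to copy her. She may have just done better, and she is more likely to be using the right action anyway. When the newcomer has done better, the two pieces of evidence conflict. How should they be weighed by someone who has no prior over the environment?

Schlag (2011) answers in two steps, which together form his main result. He first determines the *improving* rules, those that never lower the average payoff of the group using them. He then selects among the improving rules for novices by maximal regret in the sense of Savage (1951). These are his Propositions 1 and 2, for two actions and payoffs in $[0,1]$. We prove both under the same numbers, without using any earlier result on learning rules.

The difficult part of the first step is quoted there from Schlag (1998): when equals learn from each other, net switching must be linear in the payoff difference. We keep two ideas from that work. One is to test a rule where any switch is harmful. The other is that expected net switching vanishes when the actions have equal means, an idea also used for individual learning by Börgers, Morales and Sarin (2004). The 1998 argument, as we recall it, applies this to particular lotteries and then links the resulting difference quotients across payoffs. We instead view expected net switching as a polynomial in the payoff probabilities. The difference in means divides this polynomial, and counting degrees shows that the quotient is constant. Payoffs need not be ordered, and ties and endpoints need no separate treatment.

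For the second step, Schlag (2011) symmetrizes over the labels of the actions, optimizes four switching probabilities for binary payoffs, and passes to general payoffs through two auxiliary rules. We need none of these reductions. He observes that Reverse Proportional Imitation switches more than any other improving rule with the same slope. We make this observation for every slope and use it first. It shows that in each environment either Always Imitate or Reverse Proportional Imitation is a best improving rule, so only the gap between these two has to be bounded. The rules, the constants and the extreme cases are his.

Section 2 sets up the model and characterizes improving rules. Section 3 reduces the selection problem to a one-parameter family, and Section 4 solves it. Section 5 concludes. The appendix extends the characterization to any finite number of actions.

## 2 The Model

There are two actions, $A$ and $B$. An *environment* is a pair of payoff distributions $P_A,P_B$ on $[0,1]$, with means $a,b$. All payoffs are drawn independently. A *state* consists of the shares $x_A,x_B$ using each action in the group that is learning and the shares $y_A,y_B$ in the group being observed. Both groups are infinite.

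Each learner sees the action and payoff of one random member of the observed group. A *rule* is a measurable function $F$, where $F(C,u,D,v)\in[0,1]$ is the probability of abandoning $C$ after earning $u$ with it and seeing someone earn $v$ with $D$. Let
$$f_{CD}=\iint F(C,u,D,v)\,dP_C(u)\,dP_D(v),$$
and write
$$d=b-a,\qquad \delta=y_B-x_B=x_Ay_B-x_By_A .$$
When all learners use $F$, their average payoff changes by the *gain*
$$W(F)=d\,\bigl(x_Ay_Af_{AA}+x_Ay_Bf_{AB}-x_By_Af_{BA}-x_By_Bf_{BB}\bigr). \tag{1}$$

The learners are *novices* if the observed group uses the better action at least as often as they do, that is, if $d\delta\ge0$. They are *experienced* if $d\delta\le0$, and *among equals* if $\delta=0$. In each case, $F$ is *improving* if $W(F)\ge0$ for all environments and states that meet the respective condition.

A rule is *imitating* if $F(C,u,C,v)=0$ for all $C,u,v$. It has *slope* $\sigma$ if
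$$F(A,u,B,v)-F(B,v,A,u)=\sigma(v-u)\quad\text{for all }u,v\in[0,1]. \tag{2}$$
This condition is unchanged when the labels $A$ and $B$ are exchanged. An imitating rule with slope $\sigma$ has $f_{AA}=f_{BB}=0$ and $f_{BA}=f_{AB}-\sigma d$, so (1) reads
$$W(F)=\sigma d^2x_By_A+d\delta f_{AB}. \tag{3}$$

**Proposition 1** *(i) The following are equivalent:*

- *(a) $F$ is improving for novices;*
- *(b) $F$ is improving among equals;*
- *(c) $F$ is imitating and has a slope $\sigma\in[0,1]$.*

*(ii) $F$ is improving for the experienced if and only if $F\equiv0$.*

**Proof.** We start with (ii). The rule $F\equiv0$ has gain zero. Conversely, fix $(C,u,D,v)$. Let $C$ pay $u$, $v$ or $1$, and let the other action pay $u$, $v$ or $0$, each with probability $1/3$. Here and below, probabilities are added when listed payoffs coincide. Take $x_C=y_D=1$. All learners use the better action, so they are experienced, and
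$$W(F)=-\tfrac13f_{CD}\le-\tfrac1{27}F(C,u,D,v).$$
Hence $W(F)\ge0$ forces $F(C,u,D,v)=0$.

In (i), (c) implies (a) by (3), and (a) implies (b) by definition. Assume (b). The test just used has $\delta=0$ when $D=C$, so $F$ is imitating. Put $G=f_{AB}-f_{BA}$. Setting all shares to $1/2$ in (1) gives $dG\ge0$ in every environment.

Fix $u,v\in[0,1]$. Let $A$ pay $1,u,0$ with probabilities $p,\,p',\,1-p-p'$, and let $B$ pay $1,v,0$ with probabilities $q,\,q',\,1-q-q'$. Then
$$d=q+q'v-p-p'u,$$
and $G$ is a polynomial of degree at most one in the pair $(p,p')$ and at most one in the pair $(q,q')$. Divide $G$ by $d$ with respect to $q$:
$$G=\sigma d+R,$$
where $\sigma$ and $R$ are polynomials and $R$ does not involve $q$.

Take any $p\in(\frac14,\frac12)$ and $p',q'\in(0,\frac14)$. As $q$ runs through $(0,\frac34)$, all six probabilities stay positive and $d$ changes sign. Since $dG\ge0$ and $G$ is continuous, $G=0$ at the point where $d=0$. So $R$ vanishes on an open box and is the zero polynomial. Thus $G=\sigma d$. As $d$ already has degree one in each pair, and degrees add under multiplication, $\sigma$ is a constant.

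Evaluating $G=\sigma d$ at $(p,p',q,q')=(0,0,1,0)$ gives $\sigma=F(A,0,B,1)-F(B,1,A,0)$. This number does not depend on $u,v$. It is at most $1$, and it is nonnegative because $dG\ge0$. Evaluating at $(0,1,0,1)$ gives (2). ∎

## 3 A Simple Family of Rules

In this section and the next the learners are novices, so $d\delta\ge0$. Write $z^+=\max\{z,0\}$. For $\sigma\in[0,1]$ let $F_\sigma$ be the imitating rule with
$$F_\sigma(C,u,D,v)=1-\sigma(u-v)^+\qquad\text{for }C\ne D.$$
It has slope $\sigma$ and is therefore improving. The rule $F_0$ is *Always Imitate*, and $F_1$ is the *Reverse Proportional Imitation Rule*.

Let $F$ be any improving rule, and let $\sigma$ be its slope. For $C\ne D$, (2) gives
$$F(C,u,D,v)=F(D,v,C,u)-\sigma(u-v)\le1-\sigma(u-v).$$
Since also $F\le1$, we have
$$F\le F_\sigma\quad\text{pointwise}. \tag{4}$$

Let $U\sim P_A$ and $V\sim P_B$ be independent. By (3) and (4),
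$$W(F)\le W(F_\sigma)=d\delta+\sigma K,\qquad\text{where}\quad K=d^2x_By_A-d\delta\,E(U-V)^+ . \tag{5}$$
Here $K=W(F_1)-W(F_0)$ is the advantage of Reverse Proportional Imitation over Always Imitate. By (5), the largest gain that any improving rule achieves is $d\delta+K^+$.

## 4 Loss in Performance

The *loss*, or regret, of an improving rule $F$ is the amount by which $W(F)$ falls short of this largest gain. Its *maximal loss* $L(F)$ is the supremum of the loss over all environments and states with $d\delta\ge0$. (The displayed definition in Schlag (2011, Section 4) shows only the maximum over environments. His values are obtained, in his Section 3, by maximizing over states as well.)

**Proposition 2** *(i) The Reverse Proportional Imitation Rule $F_1$ has the largest switching probabilities of all improving rules for novices with slope $1$, and $L(F_1)=1/27$.*

*(ii) The rule $F_{27/31}$ minimizes $L$ over all improving rules for novices, and $L(F_{27/31})=1/31$.*

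**Proof.** We first show that
$$-\tfrac1{27}\le K\le\tfrac14, \tag{6}$$
and that both bounds are attained. If $d=0$ then $K=0$. Otherwise, since $K=W(F_1)-W(F_0)$ does not depend on the labels, we may assume $d>0$, and hence $0\le\delta\le1$.

As $y_A\le x_A$,
$$K\le x_By_A\le x_Bx_A\le\tfrac14 .$$
Equality holds when $a=0$, $b=1$ and all shares are $1/2$.

As $(U-V)^+\le U(1-V)$, independence gives
$$-K\le d\,E(U-V)^+\le(b-a)\,a\,(1-b)\le\tfrac1{27}.$$
The last step is the inequality of arithmetic and geometric means, for three nonnegative numbers with sum $1$. Equality holds when payoffs lie in $\{0,1\}$, $a=1/3$, $b=2/3$ and $x_A=y_B=1$.

Now let $F$ be improving with slope $\sigma$. By (5) its loss is at least that of $F_\sigma$, which equals $K^+-\sigma K=\max\{(1-\sigma)K,\,-\sigma K\}$. Since the bounds in (6) are attained,
$$L(F)\ \ge\ L(F_\sigma)=\max\left\{\frac{1-\sigma}{4},\ \frac{\sigma}{27}\right\}.$$
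At $\sigma=1$ the right side is $1/27$, which together with (4) proves (i). It is smallest where its two terms agree, at $\sigma=27/31$, and there it equals $1/31$. This proves (ii). ∎

## 5 Conclusion

Novices cannot exclude that those they observe know no more than they do, and this forces net switching to be linear in the payoff difference. Given the slope, more switching never hurts them. What remains is a choice among mixtures of Always Imitate and Reverse Proportional Imitation. The first can trail the second by $1/4$, and the second can trail the first by $1/27$. Balancing the two risks gives $1/31$.

## Appendix: Any Finite Number of Actions

Let actions $1,\dots,n$ have payoffs in $[0,1]$ with means $a_1,\dots,a_n$. A rule now assigns a distribution over actions to each observation $(i,u,j,v)$. It is *imitating* if this distribution is always concentrated on $\{i,j\}$. For $i\ne j$, let $F(i,u,j,v)$ be the probability of moving to $j$, and let $f_{ij}$ be its expectation.

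Following Schlag (2011), the learners are novices if
$$x_iy_j\ge x_jy_i\quad\text{whenever }a_j\ge a_i. \tag{7}$$
This is his likelihood ratio condition with denominators cleared. They are experienced if (7) holds with $x$ and $y$ exchanged, and among equals if $x=y$. The next result contains his Proposition 4, whose statement for novices assumes that all slopes equal $1$.

**Proposition 3** *(i) A rule is improving for novices if and only if it is improving among equals. Both hold if and only if it is imitating and satisfies (2) for each pair $i\ne j$ with some slope $\sigma_{ij}\in[0,1]$.*

*(ii) A rule is improving for the experienced if and only if it never switches.*

**Proof.** Fix $(i,u,j,v)$, allowing $i=j$. Let the actions in a set $S$ pay $u$, $v$ or $1$, and let all others pay $u$, $v$ or $0$, each with probability $1/3$. If all learners start in $S$, the gain is $-1/3$ times the share that leaves $S$. In both tests below, the observation $(i,u,j,v)$ has positive probability.

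With $S=\{i\}$ and $x_i=y_j=1$ the learners are experienced, so a rule that is improving for them must stay with $i$. Never switching has gain zero. This proves (ii).

With $S=\{i,j\}$ and $x=y$ uniform on $S$, we see that a rule that is improving among equals is imitating. It then restricts to a two-action rule on each pair of actions, and Proposition 1 supplies the slopes.

Conversely, an imitating rule has gain
$$\sum_{(i,j):\,a_j>a_i}(a_j-a_i)\,\bigl(x_iy_jf_{ij}-x_jy_if_{ji}\bigr).$$
If its slopes are nonnegative, then $f_{ij}\ge f_{ji}\ge0$ in each term, so each term is nonnegative under (7). The rule is therefore improving for novices, and in particular among equals. ∎
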